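\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\frank}{frank}
\DeclareMathOperator{\Pu}{Pu}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\df}{df}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\PP}{\mathsf{P}}

\title{Quaternion Representation of Color Images with a Free Real Part: Rank Halving and Worst-Case Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A color image fills the three imaginary parts of a quaternion matrix, and the real part is usually set to zero. We ask how small the rank becomes when the real part is chosen freely. We prove that almost every $d\times d$ color image is exactly the imaginary part of a quaternion matrix of rank $\lceil d/2\rceil$, and of none with smaller rank. For even $d$ there are exactly $\binom{d}{d/2}$ optimal real parts, all obtained from one quadratic eigenvalue problem. We also find the exact generic value for every rectangular size. Exceptional images need more, and we determine how much: the worst case over all $d\times d$ images is $d/2+\Theta(d^{1/3})$.
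\end{abstract}

\section{Introduction}

The quaternion model stores the red, green and blue channels of an image as a pure quaternion matrix $A=A_1\ii+A_2\jj+A_3\kk$. Low quaternion rank then serves as a prior for approximation and inpainting \cite{jia,miao,chenng}. The model has a fourth slot that carries no data. Filling it with zeros remains the standard convention \cite{quatica}.

This convention affects the rank. Song, Ding and Ng \cite{song} noted that a truncated singular value decomposition of a pure matrix need not be pure, and studied low-rank approximation under a purity constraint. Chen and Ng \cite{chenng} proved error bounds for inpainting under the same constraint. To justify it, their Remark 1 exhibits a $2\times2$ matrix whose rank goes from one to two when its real part is deleted.

Read backwards, that example says that a well-chosen real part lowers the rank of an image without changing any pixel. We therefore define the \emph{free rank} of a $d_1\times d_2$ pure quaternion matrix by
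\begin{equation}
\frank(A)=\min_{X\in\R^{d_1\times d_2}}\rank(A+X),
\end{equation}
and ask how large it can be. The real slot has been used before, to hold depth or to pack two pixels into one quaternion with some loss; see \cite{parchami} and its references. We know of no earlier study of the free rank. Our contributions are the following.
\begin{itemize}
\item We compute the free rank of almost every image of every size (Theorem \ref{t1}). For square images it is $\lceil d/2\rceil$, so the halving in the example of \cite{chenng} is the general rule.
\item For almost every square image of even size, we construct and count all optimal real parts. Below half rank, we show that the real part is generically determined by the image (Theorem \ref{t2}).
\item We prove that \emph{every} image has free rank at most $(d_1+d_2)/4+O(\min\{d_1,d_2\}^{1/3})$. The first term is sharp for aspect ratios up to two. The order of the second is sharp for any fixed aspect ratio below two (Theorem \ref{t3}).
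\end{itemize}

Our proofs attach a complex matrix pencil to the image. The link between pencil-like invariants and real subspaces of quaternion spaces is known from the classification of Dlab and Ringel \cite{dlab}; see also \cite{pantilie}. The construction in Theorem \ref{t2} adapts the classical construction of solvents of a quadratic matrix polynomial from eigenvectors \cite{dennis,higham}. Theorem \ref{t1} uses subpencils of generic pencils, a subject treated in \cite{schofield,han}. The main difficulty is Theorem \ref{t3}. There the pencil is arbitrary, and we need a subpencil transversal to a prescribed subspace, which the canonical form does not control. The upper bound combines a reflection functor \cite{bgp} with a dimension count. The lower bound uses skew-symmetric relations to obstruct transversality at about $d^{1/3}$ different block sizes.

Section 2 fixes notation and tools. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in Appendices A and B.

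\section{Preliminaries and Notations}

As in \cite{chenng}, $\Q$ denotes the quaternions, and rank means the number of right linearly independent columns. We write $\Pu(B)$ for $B$ with its real part deleted, and call any pure matrix an \emph{image}. Conjugate transposition preserves the free rank. Adding a constant color changes it by at most one, so non-negativity of pixel values plays no role in our bounds.

Write $G\in\Q^{h\times w}$ as $G^{(1)}+G^{(2)}\jj$ with complex $G^{(1)},G^{(2)}$. Its complex adjoint is
\begin{equation}
[G]_\C=\begin{bmatrix}G^{(1)}&G^{(2)}\\-\overline{G^{(2)}}&\overline{G^{(1)}}\end{bmatrix}=[\,G_1,\ G_2\,],\qquad G_1,G_2\in\C^{2h\times w}.
\end{equation}
This map preserves products and doubles the rank \cite{zhang}.

A property holds for \emph{almost every} point if it holds outside a proper algebraic subset. A dense semialgebraic set contains almost every point. A \emph{real form} of a complex space $U$ is a real subspace $U_\R$ with $U=U_\R\oplus\ii U_\R$. A nonzero complex polynomial on $U$ is nonzero at almost every point of $U_\R$. Dimensions of subsets of complex spaces are complex dimensions, and $x_+=\max\{x,0\}$.

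A $p\times q$ \emph{pencil} is a pair $P=(P_1,P_2)$ of complex matrices, viewed as maps from the \emph{source} $\C^q$ to the \emph{target} $\C^p$. Its \emph{defect} is $\df P=p-q$. A subpencil consists of a subspace of the source and a subspace of the target that contains both of its images. A \emph{morphism} from an $r\times n$ pencil $V$ to $P$ is a pair $(Y,L)$ with $P_aY=LV_a$ for $a=1,2$. Let $\hom(V,P)$ be the dimension of the space of morphisms, and put
\begin{equation}
\chi(V,P)=nq+rp-2np,\qquad \ext(V,P)=\hom(V,P)-\chi(V,P)\ge0 .
\end{equation}
All three quantities are additive over direct sums in each argument.

Let $S_m$ be the space of polynomials in $z$ of degree less than $m$. The \emph{tall block} $T_m$, of index $m\ge0$, is the pair of maps $f\mapsto f$ and $f\mapsto zf$ from $S_m$ to $S_{m+1}$. The \emph{wide block} $W_m$ is its transpose. Powers of a pencil denote direct sums. We use these standard facts \cite[Ch.~XII]{gantmacher}, \cite[\S3.2]{ringel}, \cite{demmel}.
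\begin{itemize}
\item[(K1)] Every pencil is isomorphic to a direct sum of tall blocks, wide blocks, and square Jordan blocks with eigenvalues in $\C\cup\{\infty\}$. Every morphism from a wide block to a Jordan or tall block, or from a Jordan block to a tall block, is zero.
\item[(K2)] If $B$ is any block and $B'$ is tall or wide, then $\hom(B,B')=\chi(B,B')_+$. In particular, $\hom(T_a,T_m)=(m+1-a)_+$ and $\hom(W_a,W_m)=(a+1-m)_+$. For $a\le m$, the morphisms $T_a\to T_m$ are the multiplications by elements of $S_{m+1-a}$.
\item[(K3)] The pencils isomorphic to $P$ have codimension $\ext(P,P)$. Hence, for $p>q$, almost every $p\times q$ pencil is a sum of $p-q$ tall blocks whose indices differ by at most one.
\end{itemize}

For a quaternion matrix $G$, put $\PP(G)=(G_1,G_2)$. The pencil of a $d_1\times d_2$ image is
\[
\Gamma_A=\PP([\,I_{d_1},\ A\,]).
\]
Its source is $E=\C^{d_1+d_2}$. Let $N\subset E$ be the span of the first $d_1$ coordinate vectors. Because of the identity block,
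\begin{equation}\label{free}
(x_1,x_2)\mapsto G_1x_1+G_2x_2\quad\text{is a bijection from }N\times N\text{ to }\C^{2d_1},\qquad G=[I,A].
\end{equation}
The first lemma transfers statements between quaternion matrices and pencils.

\begin{lemma}\label{l1}
Let $G\in\Q^{h\times w}$.

(1) As $G$ varies, the pencils $\PP(G)$ make up a real form of the space of $2h\times w$ pencils.

(2) Let $R$ be a quaternion matrix. The pairs $(Y,[L]_\C)$ with $Y$ real, $L$ quaternion and $GY=LR$ make up a real form of the space of morphisms $\PP(R)\to\PP(G)$.

(3) If $(Y,L)$ is a morphism from an $r\times n$ pencil to $\PP(G)$, then $G[\mathrm{Re}\,Y,\mathrm{Im}\,Y]$ has rank at most $r$.

(4) If $\frank(A)=r$, then $\Gamma_A$ has a $2r\times d_2$ subpencil whose source is a complement of $N$ in $E$.
\end{lemma}

Let $a$ and $b$ be the ranks of the real concatenations $[A_1,A_2,A_3]$ and $[A_1^T,A_2^T,A_3^T]$. If the columns of $U$ and $V$ are orthonormal bases of their ranges, we call the $a\times b$ image $U^TAV$ a \emph{core} of $A$.

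\begin{lemma}\label{l2}
An image has the same free rank as its core. Moreover,
\[
\frac{\max\{a,b\}}4\le\frank(A)\le\Big\lceil\frac{3\min\{a,b\}}4\Big\rceil,\qquad \rank(A)\ge\frac{a+b}4 .
\]
\end{lemma}

\section{Main results}

Throughout this section, $d=\min\{d_1,d_2\}$ and $D=\max\{d_1,d_2\}$.

\subsection{Rank Halving}

\begin{theorem}\label{t1}
Almost every $d_1\times d_2$ image has free rank $r_*$, where $r_*=\lceil d/2\rceil$ if $d=D$, and otherwise
\begin{equation}\label{rstar}
r_*=\left\lceil\max\Big\{\frac{(m+2)d}{2(m+1)},\ \frac{(m-1)D}{2m}\Big\}\right\rceil,\qquad m=\Big\lfloor\frac{D+d}{D-d}\Big\rfloor .
\end{equation}
In particular, every image is a limit of matrices $\Pu(B)$ with $\rank(B)\le r_*$.
\end{theorem}

Pixel values are integers in practice. So every $512\times512$ color image, without exception, is obtained by rounding the imaginary part of a quaternion matrix of rank $256$.

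To describe the optimal real parts, put $Z=A_2+\ii A_3$ and
\begin{equation}
M_A(z)=\overline Z+2\ii zA_1+z^2Z .
\end{equation}
If $z\neq0$ and $M_A(z)x=0$, then $M_A(-1/\overline z)\overline x=0$. Thus the eigenvalues of $M_A$ come in \emph{antipodal pairs} $\{z,-1/\overline z\}$.

\begin{theorem}\label{t2}
(1) Let $d_1=d_2=2r$. For almost every image $A$, the polynomial $\det M_A$ has $4r$ distinct roots, which form $2r$ antipodal pairs. Choose $r$ of the pairs, with representatives $z_l$ and null vectors $x_l\ne0$ of $M_A(z_l)$. Then exactly one real matrix $X$ satisfies
\begin{equation}\label{Xeq}
Xx_l=-(\ii A_1+z_lZ)x_l,\qquad l=1,\dots,r,
\end{equation}
and $\rank(A+X)=r$. This is a bijection between the $\binom{2r}{r}$ choices and the optimal real parts.

(2) Let $2r<d$. For almost every $(L,R)\in\Q^{d_1\times r}\times\Q^{r\times d_2}$, the matrix $LR$ is the only matrix of rank at most $r$ with imaginary part $\Pu(LR)$.
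\end{theorem}

\begin{rem}\rm
Let $d_1=d_2=d>2r$. By Theorem \ref{t2}(2), the images of free rank at most $r$ have real dimension $4r(2d-r)$. The pure matrices of rank $r$ have dimension at most $4rd$. Indeed, by the proof of Lemma \ref{l2}, such a matrix is $LR$ with the rows of $L$ in a real subspace of some dimension $u$ and the columns of $R$ in its annihilator. Modulo $GL_r(\Q)$, this leaves at most $u(4r-u)+ud+(4r-u)d-4r^2\le4rd$ parameters. (For $r<2d/3$ this is smaller than the value $6rd-3r^2$ given in Theorem 2.11 of the arXiv version of \cite{song}.) So for $r\ll d$, purity removes about half of the degrees of freedom of the rank-$r$ model, all of which are visible in the image.
\end{rem}

\subsection{Worst-Case Bound}

The images of free rank at most $r$ need not form a closed set, since the real part may escape to infinity. Theorem \ref{t1} therefore gives no exact bound for a particular image. Let $\mathcal R(d_1,d_2)$ be the largest free rank of a $d_1\times d_2$ image.

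For pencils $V,P$ and a vector $v$ in the source of $V$, define the subspace
\[
P[v]=\{Yv:\ (Y,L)\text{ is a morphism }V\to P\}.
\]
We call $V$ \emph{admissible} for $P$ if
\begin{equation}\label{adm}
\dim\{v:\ \dim P[v]\le k\}\le k/4\qquad\text{for all integers }k\ge0 .
\end{equation}
This condition limits the number of vectors that morphisms can move in only a few directions. The next two lemmas show that admissible pencils give good real parts, and that they exist at almost a quarter of the size of $P$.

\begin{lemma}\label{l3}
For every $d_1\times d_2$ image $A$ there is a $(d_1+d_2)\times2d_2$ pencil $\Gamma'$ with the following property. If an $r\times n$ pencil is admissible for $\Gamma'$, then $\frank(A)\le r+d_2-2n$.
\end{lemma}

\begin{lemma}\label{l4}
Let $P$ be a $p\times q$ pencil with $q\ge1$, and put $g=5+4.5\,q^{1/3}$. Some $r\times n$ pencil with $r\le p/4+3g$ and $n\ge q/4-g$ is admissible for $P$.
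\end{lemma}

The loss of order $q^{1/3}$ cannot be avoided. We show this by summing the following images over many values of $m$.

\begin{lemma}\label{l5}
Let $s,m$ be positive even integers with $m\ge6s$. There is an image $A^{[m]}$ of size $\frac{s(m+1)}2\times\frac{s(m-1)}2$ with $\Gamma_{A^{[m]}}\cong T_m^s$ and the following property. For every $t\le s$ and every morphism $T_{m-1}^t\to\Gamma_{A^{[m]}}$, the induced map $S_{m-1}^t\to E/N$ has a kernel of dimension at least $\binom t2$.
\end{lemma}

\begin{theorem}\label{t3}
For all sizes,
\begin{equation}\label{up}
\mathcal R(d_1,d_2)\le\frac{d+D}4+29\,d^{1/3}+25 .
\end{equation}
If $D\le2d$, then
\begin{equation}\label{low}
\mathcal R(d_1,d_2)\ge\frac{d+D}4+\frac1{16}\Big\lfloor\frac{(2d-D)^{1/3}}{2400}\Big\rfloor .
\end{equation}
If $D\ge2d$, then $\mathcal R(d_1,d_2)=\lceil3d/4\rceil$. In particular,
\[
\mathcal R(d,d)=\frac d2+\Theta(d^{1/3}).
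\]
\end{theorem}

Applying Theorems \ref{t3} and \ref{t1} to cores gives versions for images that already have low rank.

\begin{corollary}
An image with concatenation ranks $a,b$ has free rank at most $(a+b)/4+29\min\{a,b\}^{1/3}+25$. If $A$ is any image and both concatenation ranks of an image $A'$ of the same size are at most $2r$, then
\[
\inf_{\rank(B)\le r}\|A-\Pu(B)\|_{\mathrm F}\le\|A-A'\|_{\mathrm F}.
\]
\end{corollary}

Thus quaternion rank $r$ with a free real part approximates every image at least as well as real Tucker rank $(2r,2r,3)$.

\section{Examples}

The pure matrix in Remark 1 of \cite{chenng} is
\[
A=\begin{bmatrix}3\ii&\kk-3\jj\\3\jj&\kk+3\ii\end{bmatrix},\qquad
\det M_A(z)=3(z^2-1)\big((3-\ii)z^2-2z-(3+\ii)\big).
\]
The pair $\{1,-1\}$ has null vector $(1,\ii)^T$ at $z=1$. Then (\ref{Xeq}) returns the real part $\left[\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right]$ used in \cite{chenng}. The other pair gives $\left[\begin{smallmatrix}0&1\\0&-1\end{smallmatrix}\right]$. With this real part, the second column is the first multiplied on the right by $\kk+(\jj-\ii)/3$.

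The image $\mathrm{diag}(\ii,\jj)$ is exceptional. Rank one would require $(x+\ii)(y+\jj)$ to be real for some real $x,y$, so its free rank is two.

The table compares $r_*$ with the least $r$ allowed by the parameter count $4r(d_1+d_2-r)\ge3d_1d_2$. The count is exact for square images but can fail for rectangular ones.
\begin{center}
\begin{tabular}{cccc}
size & generic rank with $X=0$ & $r_*$ & parameter count\\\hline
$512\times512$ & 512 & 256 & 256\\
$640\times480$ & 480 & 275 & 272\\
$768\times512$ & 512 & 308 & 302\\
$1920\times1080$ & 1080 & 675 & 667
\end{tabular}
\end{center}

\section{Concluding Remarks}

A free real part halves the quaternion rank of almost every square color image, up to rounding. In the worst case an additional rank of order $d^{1/3}$ is necessary and sufficient. The constants in Theorem \ref{t3} are not optimized, and at practical sizes Theorems \ref{t1} and \ref{t2} are the informative statements.

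The results suggest an inpainting model that fits only the imaginary parts of a low-rank quaternion matrix to the observed pixels. Our theorems are algebraic. They do not bound the size or conditioning of the optimal real part, and we have not tested this model on image data.

\begin{thebibliography}{99}\small
\bibitem{bgp} I.~N. Bernstein, I.~M. Gel'fand, and V.~A. Ponomarev, \emph{Coxeter functors and Gabriel's theorem}, Russian Math. Surveys, 28 (1973).
\bibitem{chenng} J.~Chen and M.~K. Ng, \emph{Color image inpainting via robust pure quaternion matrix completion: error bound and weighted loss}, SIAM J. Imaging Sci., 15 (2022).
\bibitem{demmel} J.~W. Demmel and A.~Edelman, \emph{The dimension of matrices (matrix pencils) with given Jordan (Kronecker) canonical forms}, Linear Algebra Appl., 230 (1995).
\bibitem{dennis} J.~E. Dennis, J.~F. Traub, and R.~P. Weber, \emph{The algebraic theory of matrix polynomials}, SIAM J. Numer. Anal., 13 (1976).
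\bibitem{dlab} V.~Dlab and C.~M. Ringel, \emph{Real subspaces of a quaternion vector space}, Canad. J. Math., 30 (1978).
\bibitem{gantmacher} F.~R. Gantmacher, \emph{The Theory of Matrices}, vol.~2, Chelsea, 1959.
\bibitem{han} Y.~Han, \emph{Subrepresentations of Kronecker representations}, arXiv:math/0403088.
\bibitem{higham} N.~J. Higham and H.-M. Kim, \emph{Numerical analysis of a quadratic matrix equation}, IMA J. Numer. Anal., 20 (2000).
\bibitem{jia} Z.~Jia, M.~K. Ng, and G.-J. Song, \emph{Robust quaternion matrix completion with applications to image inpainting}, Numer. Linear Algebra Appl., 26 (2019), e2245.
\bibitem{quatica} V.~Leplat, S.~Ahmadi-Asl, J.~Pan, H.~Ouerdane, and M.~Ng, \emph{QuatIca: advanced numerical linear algebra and optimization for quaternionic matrices in Python}, arXiv:2603.24074.
\bibitem{miao} J.~Miao and K.~I. Kou, \emph{Color image recovery using low-rank quaternion matrix completion algorithm}, arXiv:1909.06567.
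\bibitem{pantilie} R.~Pantilie, \emph{On the classification of the real vector subspaces of a quaternionic vector space}, arXiv:1109.6467.
\bibitem{parchami} A.~Parchami and M.~Mahdavi, \emph{Full quaternion representation of color images: a case study on QSVD-based color image compression}, arXiv:2007.09758.
\bibitem{ringel} C.~M. Ringel, \emph{Tame Algebras and Integral Quadratic Forms}, Lecture Notes in Math. 1099, Springer, 1984.
\bibitem{schofield} A.~Schofield, \emph{General representations of quivers}, Proc. London Math. Soc., 65 (1992).
\bibitem{song} G.~Song, W.~Ding, and M.~K. Ng, \emph{Low rank pure quaternion approximation for pure quaternion matrices}, SIAM J. Matrix Anal. Appl., 42 (2021); arXiv:2012.15138.
\bibitem{zhang} F.~Zhang, \emph{Quaternions and matrices of quaternions}, Linear Algebra Appl., 251 (1997).
\end{thebibliography}

\appendix
\section{Proofs of Technical Tools}

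\textbf{Proof of Lemma \ref{l1}.} (1) The adjoints of $1,\ii,\jj,\kk$ are a complex basis of $\C^{2\times2}$.

(2) For real $Y$, the equation $GY=LR$ reads $G_aY=[L]_\C R_a$ for $a=1,2$. By (1), the linear system defining morphisms is the complexification of this real system.

(3) With $J=\left[\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right]$ we have $G_2=J\overline{G_1}$ and $G_1=-J\overline{G_2}$. So the columns of $G_aY$ and $G_a\overline Y$ lie in the range of $[L,J\overline L]$, which has dimension at most $2r$. These columns span the range of the adjoint of $G[\mathrm{Re}\,Y,\mathrm{Im}\,Y]$.

(4) For an optimal $X$, take the range of $\left[\begin{smallmatrix}X\\I\end{smallmatrix}\right]$ as source and the range of $[A+X]_\C$ as target. \hfill$\square$

\medskip\noindent
\textbf{Proof of Lemma \ref{l2}.} Multiplication by real matrices cannot increase the free rank, and $A=U(U^TAV)V^T$. This proves the first claim.

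Let $A+X=LR$ with inner dimension $r$. Each row of $A$ is a fixed real-linear function of the corresponding row of $L$, and likewise for columns and $R$. So the real spans of the rows of $L$ and of the columns of $R$ have dimensions at least $a$ and $b$. Hence $a,b\le4r$. If $X=0$, these spans annihilate each other under the nondegenerate pairing $\mathrm{Re}(uv)$, so $a+b\le4r$.

Let $K\in\Q^{d_2\times\lfloor d_2/4\rfloor}$ be such that the four real components of its columns are all distinct coordinate vectors. Then $XK=-AK$ has a real solution, and $\rank(A+X)\le\lceil3d_2/4\rceil$. Apply this to the core and to its conjugate transpose. \hfill$\square$

\section{Proofs of Main Results}

\subsection{Rank Halving}

\textbf{Proof of Theorem \ref{t2}.} For $B=A+X$, direct calculation gives
\begin{equation}\label{ker}
[B]_\C\begin{bmatrix}x\\zx\end{bmatrix}=\begin{bmatrix}y\\zy-M_A(z)x\end{bmatrix},\qquad y=(X+\ii A_1+zZ)x .
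\end{equation}
Suppose $B=LR$ with inner dimension $r$, and let $L^+,L^-$ be the upper and lower halves of $[L]_\C$. Multiplying (\ref{ker}) by $[zI,-I]$ gives
\begin{equation}\label{fac}
M_A(z)=L(z)R(z),\qquad L(z)=zL^+-L^-,\quad R(z)=R_1+zR_2,
\end{equation}
with inner dimension $2r$. In particular, $2\frank(A)\ge\rank M_A(z)$ for every $z$.

\textbf{(1) I.} Consider the complex $d\times d$ quadratic polynomials that have $2d$ distinct finite eigenvalues and whose eigenvectors, taken $d$ at a time, are independent. This set is constructible and open in the Euclidean topology. It is also nonempty. Indeed, put $z_l=l$ and $x_l=(1,l^2,\dots,l^{2d-2})^T$ for $1\le l\le2d$. The vectors $(x_l,z_lx_l)$ form a Vandermonde basis, so some $M_0+zM_1+z^2I$ has these eigenpairs. The set therefore contains almost every polynomial. The polynomials $M_A$ make up a real form, so it contains $M_A$ for almost every $A$. Fix such an $A$. Then $Z$ is invertible and zero is not an eigenvalue.

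\textbf{II.} For any choice of $r$ pairs, the vectors $x_l,\overline{x_l}$ form a basis of $\C^d$. So (\ref{Xeq}) has a unique real solution. By (\ref{ker}), the kernel of $[A+X]_\C$ contains each $(x_l,z_lx_l)$. The kernel of a complex adjoint is invariant under $(x,y)\mapsto(-\overline y,\overline x)$, so it also contains $(-\overline{z_l}\,\overline{x_l},\overline{x_l})$. These $d$ vectors are independent. Hence $\rank(A+X)\le r$, and equality holds by (\ref{fac}).

Conversely, let $\rank(A+X)=r$. Both factors in (\ref{fac}) are square, so $\det R(z)$ vanishes at exactly $d$ of the eigenvalues. These are the $z$ for which $\ker[A+X]_\C$ contains a nonzero vector $(x,zx)$. By the invariance above they form $r$ antipodal pairs, and (\ref{ker}) shows that $X$ satisfies (\ref{Xeq}) for them. The two constructions are inverse to each other.

\textbf{(2)} By Lemma \ref{l1}(1) and (K3), for almost every $(L,R)$ the matrix $L(z)$ is injective and $R(z)$ is surjective at every $z\in\C\cup\{\infty\}$. Here the value at $\infty$ is the leading coefficient. Let $\Pu(L'R')=\Pu(LR)$ with the same inner dimension. Then $L'(z)R'(z)=L(z)R(z)$ has rank $2r$ everywhere, so $L'(z)$ and $L(z)$ have the same range everywhere. Thus $L'(z)=L(z)F(z)$ for an invertible rational matrix $F$ with no poles, including at $\infty$. So $F$ is constant, $R'(z)=F^{-1}R(z)$, and $[L'R']_\C=[LR]_\C$. \hfill$\square$

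\medskip\noindent
\textbf{Proof of Theorem \ref{t1}.} \textbf{I.} If $D\le2r$, every image is a submatrix of a $2r\times2r$ image. By Theorem \ref{t2}(1), the images of free rank at most $r$ are then dense. They form a semialgebraic set. Together with (\ref{fac}), this settles the square case.

Now assume $d_1>d_2$, and put $s=d_1-d_2$ and $t=d_1+d_2-ms$, so that $0\le t<s$. Let $G=[G',G'']\in\Q^{d_1\times(d_1+d_2)}$ with $G'$ invertible. Quaternion row operations and real column operations reduce $G$ to $[I,A]$ with $A=\Pu(G'^{-1}G'')$. They preserve the pencil up to isomorphism. The map $G\mapsto A$ is continuous and onto. So by Lemma \ref{l1}(1) and (K3),
\begin{equation}\label{gen}
\Gamma_A\cong T_{m+1}^{\,t}\oplus T_m^{\,s-t}
\end{equation}
on a dense semialgebraic set of images. Fix $A$ in this set. Rearranging (\ref{rstar}) shows that $r\ge r_*$ is equivalent to
\begin{equation}\label{cond}
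d_2\le m\delta+\min\{\delta,t\},\qquad\delta=2r-d_2 .
\end{equation}

\textbf{II.} Let $r=\frank(A)$. By (K1), the subpencil in Lemma \ref{l1}(4) is a sum of $\delta$ tall blocks, whose indices add up to $d_2$. By (K2), no index exceeds $m+1$, and the blocks of index $m+1$ embed in $T_{m+1}^t$. There are thus at most $t$ of them. This gives (\ref{cond}), so $\frank(A)\ge r_*$.

\textbf{III.} Let $r=r_*$, so that $\delta\ge1$. It remains to show that $A$ is a limit of images of free rank at most $r$. If $\delta\ge s$, then $2r\ge d_1$ and Step I applies. Otherwise choose $R\in\Q^{r\times d_2}$ such that $\PP(R)$ is a sum of $\delta$ tall blocks whose indices differ by at most one. By (\ref{cond}), no index exceeds $m+1$ and at most $t$ of them equal $m+1$. So $\PP(R)$ embeds in (\ref{gen}), block by block. By Lemma \ref{l1}(2), $[I,A]Y=LR$ for some $L$ and some real $Y$ of full column rank $d_2$.

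Choose a real matrix $F$ close to the identity such that the lower block $Y_2$ of $FY=\left[\begin{smallmatrix}Y_1\\Y_2\end{smallmatrix}\right]$ is invertible. Write $[I,A]F^{-1}=H[I,B]$. Then $B+Y_1Y_2^{-1}=H^{-1}LRY_2^{-1}$ has rank at most $r$, and $\Pu(B)\to A$ as $F\to I$. \hfill$\square$

\subsection{Worst-Case Bound}

\textbf{Proof of Lemma \ref{l3}.} \textbf{I.} Let $G=[I,A]$. Define $\Gamma'$ to have target $E$, source
\[
E'=\{(x_1,x_2)\in E\times E:\ G_1x_2=G_2x_1\},
\]
and maps $\Gamma'_b(x_1,x_2)=x_b$. By (\ref{free}), $\dim E'=2d_2$ and $E'\cap(N\times N)=0$. Since $G_a\Gamma'_b=G_b\Gamma'_a$, each pair $(\Gamma'_b,G_b)$ is a morphism $\Gamma'\to\Gamma_A$.

Let $V$ be an admissible $r\times n$ pencil. Write the source map of a morphism $V\to\Gamma_A$ as $Y=\left[\begin{smallmatrix}Y_1\\Y_2\end{smallmatrix}\right]$, and let $\mathcal L\subset\C^{d_2\times n}$ be the space of all lower blocks $Y_2$. Then $\mathcal Lv$ is the image of $\Gamma_A[v]$ in $E/N$. Composing with the two morphisms above gives $\Gamma'[v]\subset\Gamma_A[v]\times\Gamma_A[v]$. Since $\Gamma'[v]$ meets $N\times N$ trivially,
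\begin{equation}\label{half}
\dim\Gamma'[v]\le2\dim\mathcal Lv .
\end{equation}

\textbf{II.} Let $\mathcal K=\{[K',K'']:K'\in\mathcal L,\ K''\in\overline{\mathcal L}\}$. Suppose $w=(v,v')$ satisfies $\dim\mathcal Kw=k$. By (\ref{half}), both $\Gamma'[v]$ and $\Gamma'[\overline{v'}]$ have dimension at most $2k$. By (\ref{adm}), such $w$ form a set of dimension at most $k$. For each of them, $Kw=0$ imposes $k$ independent conditions on $K\in\mathcal K$. Hence
\[
\dim\{(K,w)\in\mathcal K\times\C^{2n}:\ Kw=0\}\le\dim\mathcal K .
\]
If every $K$ had a nonzero kernel, the left side would be larger. So some $K\in\mathcal K$ is injective.

The matrices $[Y_2,\overline{Y_2}]$ make up a real form of $\mathcal K$, so one of them is injective. For the corresponding $Y$, put $\widetilde Y=[\mathrm{Re}\,Y,\mathrm{Im}\,Y]$. Its lower block $\widetilde Y_2$ has rank $2n$, so $X\widetilde Y_2=\widetilde Y_1$ for some real $X$. By Lemma \ref{l1}(3), $(A+X)\widetilde Y_2=G\widetilde Y$ has rank at most $r$. Therefore $\rank(A+X)\le r+d_2-2n$. \hfill$\square$

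\medskip\noindent
\textbf{Proof of Lemma \ref{l4}.} A \emph{cluster} is a sum of $s$ blocks, all tall or all wide, whose smallest and largest indices $m_-,m_+$ satisfy
\begin{equation}\label{cluster}
s(m_+-m_-)\le4m_- .
\end{equation}
Steps I--III treat a $p\times q$ pencil $P$ that is either a sum of Jordan blocks or a cluster. They give an admissible pencil with
\begin{equation}\label{size}
n=\lfloor q/4\rfloor,\qquad r\le\lceil p/4\rceil+2 .
\end{equation}
Step IV splits a general pencil into at most $g$ such summands.

\textbf{I.} Let $P$ be a sum of Jordan blocks. Replacing the two matrices of every pencil by the same two independent linear combinations does not change the morphisms. So we may assume $P_1=I$, and view $P$ as the $\C[z]$-module
\[
\bigoplus_{\zeta}\bigoplus_{i\ge1}B_{\zeta,i},\qquad B_{\zeta,i}=\C[z]/(z-\zeta)^{\lambda_{\zeta,i}},\qquad\lambda_{\zeta,1}\ge\lambda_{\zeta,2}\ge\cdots,
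\]
where each list is padded with zeros. Put $V^0=\bigoplus B_{\zeta,4i}$, whose dimension is at most $q/4$. Let $V=V^0\oplus T_\ell$ with $\ell=\lfloor q/4\rfloor-\dim V^0$. Then (\ref{size}) holds.

Let $v=(x,u)$ with $x\in V^0$ and $u\in S_\ell$. The images of $x$ under module maps $V^0\to B_{\zeta,i}$ form a submodule $I_{\zeta,i}$. Let $b_{\zeta,i}$ be its codimension. Since $B_{\zeta,i}$ maps onto $B_{\zeta,i+1}$, the numbers $b_{\zeta,i}$ are nonincreasing in $i$. Since $B_{\zeta,i+1}$ embeds in $B_{\zeta,i}$, so are the numbers $\dim I_{\zeta,i}$. Also $f\mapsto fy$ defines a morphism $T_\ell\to B_{\zeta,i}$ for each $y\in B_{\zeta,i}$. Hence
\[
x\in\bigoplus I_{\zeta,4i},\qquad P[v]\supset\bigoplus\,(I_{\zeta,i}+uB_{\zeta,i}).
\]
If $u=0$, then $v$ lies in $\bigoplus I_{\zeta,4i}$, whose dimension is at most $\frac14\dim P[v]$.

If $u\ne0$, let $\prod(z-\zeta)^{a_\zeta}$ be the greatest common divisor of $u$ and the characteristic polynomial of $P_2$. Then
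\[
q-\dim P[v]\le\sum_{\zeta,i}\min\{a_\zeta,b_{\zeta,i}\}\le3\sum_\zeta a_\zeta+4\sum_{\zeta,i}b_{\zeta,4i}.
\]
The conditions $x\in\bigoplus I_{\zeta,4i}$ and $\prod(z-\zeta)^{a_\zeta}\mid u$ define a subspace of codimension $\sum b_{\zeta,4i}+\sum a_\zeta$. Its dimension is at most $n-\frac14(q-\dim P[v])\le\frac14\dim P[v]$.

Only finitely many subspaces occur in the two cases, so (\ref{adm}) holds.

\textbf{II.} Let $P$ be a cluster. Consider pencils $C$ of a fixed size $p'\times q'$ with $p'\ge p/4$ and $q'\le q/4-1$. We claim that
\begin{equation}\label{codim}
\{C:\ \ext(C,P)\ge j\}\quad\text{has codimension at least }j/4 .
\end{equation}
Let $B$ be a block of $C$, of size $y\times x$. Put $\epsilon=1$ if $B$ is a Jordan block and $\epsilon=0$ otherwise. We first show that
\begin{equation}\label{block}
\ext(B,C)-\epsilon\ge\tfrac14\ext(B,P).
\end{equation}
This is clear if $\ext(B,P)=0$, because a Jordan block has $\ext(B,B)=\hom(B,B)\ge1$. Otherwise $B\ne T_0$, so $x\ge1$ and $2x\ge y$. Then
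\[
\ext(B,C)\ge-\chi(B,C)=(2x-y)p'-xq'\ge x-\tfrac14\chi(B,P)=x+\tfrac14\big(\ext(B,P)-\hom(B,P)\big).
\]
If $\hom(B,P)=0$, then (\ref{block}) follows. Suppose that $\hom(B,P)$ and $\ext(B,P)$ are both positive. By (K1) and (K2), $B$ is of the same kind as the blocks of $P$, so $\epsilon=0$. Its index lies in $[m_-+2,m_+]$ in the tall case and in $[m_-,m_+-2]$ in the wide case. In both cases (K2) and (\ref{cluster}) give
\[
\hom(B,P)\le s(m_+-m_-)\le4m_-\le4x .
\]
This proves (\ref{block}).

Now fix the kinds and sizes of the blocks of $C$, and let $b$ be the number of Jordan blocks. There are finitely many such choices, and each determines $\ext(C,P)$ by (K2). Summing (\ref{block}) and using (K3), each isomorphism class with these blocks has codimension at least $b+\frac14\ext(C,P)$. The classes depend on $b$ eigenvalues. This proves (\ref{codim}).

\textbf{III.} For the same cluster, put $n=\lfloor q/4\rfloor$ and $r=\lceil p/4\rceil+2$. We show that almost every $r\times n$ pencil $V$ is admissible. We may assume $n\ge1$.

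Fix $v\ne0$ and let $V$ vary. Put $\iota=\dim\mathrm{span}\{V_1v,V_2v\}$. Let $C$ be the $(r-\iota)\times(n-1)$ quotient of $V$ by the subpencil generated by $v$. The morphisms $V\to P$ that kill $v$ are the morphisms $C\to P$. Therefore
\[
\dim P[v]=\hom(V,P)-\hom(C,P)\ge\chi(V,P)-\chi(C,P)-\ext(C,P),
\]
that is,
\[
q-\dim P[v]\le(2-\iota)p+\ext(C,P).
\]
The pairs $(V_1v,V_2v)$ of rank $\iota$ have codimension $(2-\iota)(r-\iota)\ge(2-\iota)p/4$. Once this pair is fixed, $C$ is a surjective linear function of the remaining entries of $V$. So by (\ref{codim}), the pencils $V$ with $\dim P[v]\le k$ have codimension at least $(q-k)/4$.

This holds for every $v\neq0$, so the same bound holds for the constructible set of pairs $(V,v)$ with $v\ne0$. For almost every $V$, its fiber is therefore empty or has dimension at most $n-(q-k)/4\le k/4$. Adding the point $v=0$ preserves this bound. Only finitely many $k$ matter, so (\ref{adm}) holds.

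\textbf{IV.} Let $P$ be arbitrary, and put $\mu=q^{1/3}$. Collect all Jordan blocks in one summand. Group the tall blocks of index at most $\mu$ by their index, which gives at most $\mu+1$ clusters. Sort the other tall blocks by increasing index, and cut the list greedily into maximal runs satisfying (\ref{cluster}).

Suppose a run has $s$ blocks and first index $m$, and the next run has first index $m'$. Maximality gives $(s+1)(m'-m)>4m$. Hence $s(m'-m)>2m$ and $m'<\frac32s(m'-m)$, so
\[
sm\Big(\frac1m-\frac1{m'}\Big)>\frac23 .
\]
Over all runs but the last, the numbers $sm$ add up to at most $q$, and the numbers $\frac1m-\frac1{m'}$ to at most $1/\mu$. By the Cauchy--Schwarz inequality there are at most $1+\sqrt{3q/(2\mu)}\le1+1.25\mu$ runs. The wide blocks are treated in the same way. In total $P=\bigoplus P^{(i)}$ with at most $5+4.5\mu=g$ summands.

Take $V^{(i)}$ admissible for $P^{(i)}$ as in (\ref{size}), and let $V=\bigoplus V^{(i)}$. Since $P[v]\supset\bigoplus P^{(i)}[v^{(i)}]$, the set in (\ref{adm}) lies in a finite union of products of dimension at most $k/4$. So $V$ is admissible. Adding up (\ref{size}) gives the bounds on its size. \hfill$\square$

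\medskip\noindent
\textbf{Proof of Lemma \ref{l5}.} \textbf{I.} Put $h=s(m+1)/2$. By Lemma \ref{l1}(1) and (K3), there are $G\in\Q^{h\times sm}$ and $R\in\Q^{(m/2)\times(m-1)}$ with $\PP(G)\cong T_m^s$ and $\PP(R)\cong T_{m-1}$. Let $U$ be the space of source maps of morphisms $\PP(R)\to\PP(G)$. It has dimension $2s$, and its real matrices make up a real form $U_\R$.

For a linear map $\pi:U\to\C^{m-1}$, define
\[
\nu:\Lambda^2U\to\C^{sm},\qquad\nu(Y\wedge Y')=Y'\pi(Y)-Y\pi(Y').
\]
Call $\pi$ \emph{good} if both $\pi$ and the map $(\omega,\omega')\mapsto G_1\nu(\omega)+G_2\nu(\omega')$ are injective.

We show that a good $\pi$ exists. In the polynomial model, $U=S_2^s$ has the basis $(u_0,\dots,u_{2s-1})=(e_1,\dots,e_s,ze_1,\dots,ze_s)$. Set $\pi(u_l)=z^{3l}$, which lies in $S_{m-1}$ because $m\ge6s$. View $\omega,\omega'$ as skew-symmetric matrices. Then
\[
G_1\nu(\omega)+G_2\nu(\omega')=\sum_lz^{3l}\sum_{j}(\omega_{lj}+z\omega'_{lj})u_j .
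\]
The inner sums have degree at most two, so the expression vanishes only if each of them does. Split $\omega,\omega'$ into $s\times s$ blocks $\Omega_{ab},\Omega'_{ab}$. Comparing the coefficients of $1,z^2,z$ gives
\[
\Omega_{a1}=0,\qquad\Omega'_{a2}=0,\qquad\Omega_{a2}=-\Omega'_{a1}\qquad(a=1,2).
\]
Skew-symmetry gives $\Omega_{12}=\Omega'_{21}=0$, and then $\omega=\omega'=0$. So this $\pi$ is good.

\textbf{II.} Goodness is a Zariski open condition, so we can choose a good $\pi$ that maps $U_\R$ into $\R^{m-1}$. Then $G$ maps a basis of the real space $\nu(\Lambda^2U_\R)$ to right linearly independent vectors. Moreover $\rank G=h$, because $S_m+zS_m=S_{m+1}$. So we can extend this basis to $h$ real vectors that $G$ maps to a basis of $\Q^h$, and then to a basis of $\R^{sm}$. In these bases $G$ becomes $[I,B]$. Subtracting real combinations of the first $h$ columns turns it into $[I,A^{[m]}]$ with $A^{[m]}=\Pu(B)$. By construction, $N$ contains $\nu(\Lambda^2U)$.

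A morphism $T_{m-1}^t\to\Gamma_{A^{[m]}}$ is given by $Y_1,\dots,Y_t\in U$. For a skew-symmetric $t\times t$ matrix $\omega$, put $f_j=\sum_l\omega_{lj}\pi(Y_l)$. Then
\[
\sum_jY_jf_j=\nu\Big(\sum_{l<j}\omega_{lj}\,Y_l\wedge Y_j\Big)\in N .
\]
If the $Y_j$ are independent, then $\omega\mapsto(f_1,\dots,f_t)$ is injective, so the kernel has dimension at least $\binom t2$. Independent tuples are dense and the kernel dimension cannot drop in a limit, so the bound holds for all tuples. \hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{t3}.} \textbf{I.} For the upper bound, assume $d_2=d$. Apply Lemma \ref{l4} to the pencil $\Gamma'$ of Lemma \ref{l3}, with $p=d+D$ and $q=2d$. This gives $\frank(A)\le(d+D)/4+5g$, which implies (\ref{up}).

\textbf{II.} For the lower bound, assume $d_1\le d_2\le2d_1$. Put $\Delta=2400$, and let $s\ge0$ be the largest multiple of $\Delta$ with $s^3\le2d_1-d_2$. Define
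\[
\mathcal M=\{m\in\Delta\mathbb Z:\ 6s\le m<12s\},\qquad A^\circ=\bigoplus_{m\in\mathcal M}A^{[m]} .
\]
Both are empty if $s=0$. We have $|\mathcal M|=s/400$. The size $a_1\times a_2$ of $A^\circ$ satisfies $a_1-a_2=s|\mathcal M|$ and $2a_1\le s^3$.

We claim that every subpencil $V^\circ$ of $\Gamma_{A^\circ}$ whose source maps onto $E/N$ satisfies
\begin{equation}\label{claim}
\df V^\circ\ge\frac{a_1-a_2}2+\frac{|\mathcal M|}{48}.
\end{equation}
By (K1), $V^\circ\cong\bigoplus_jT_{k_j}$, and $\df V^\circ$ is the number of blocks. For integers $x\ge1$, put
\[
e(x)=\sum_{k_j\le x}k_j-\sum_{m\in\mathcal M,\ m\le x}\frac{s(m-1)}2 .
\]
By (K2), the blocks with $k_j>x$ project to zero in the summands $\Gamma_{A^{[m]}}$ with $m\le x$. So the blocks with $k_j\le x$ map onto the part of $E/N$ that belongs to those summands. The kernel of this surjection has dimension $e(x)$. In particular $e(x)\ge0$. Since $\sum_{x\ge k}\frac1{x(x+1)}=\frac1k$,
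\begin{equation}\label{abel}
\df V^\circ\ge\sum_{m\in\mathcal M}\Big(\frac s2-\frac s{2m}\Big)+\sum_{x\ge1}\frac{e(x)}{x(x+1)} .
\end{equation}
For $m\in\mathcal M$, we show that the window $m-2\le x\le m+\Delta-3$ contributes at least $\frac{3s}{4m}$ to the last sum.

\textbf{Case 1.} Fewer than $s/8$ of the $k_j$ lie in $\{m-1,m\}$. For $x\in\{m-2,m-1\}$ we then have
\[
e(x)\ge e(m)+\frac{s(m-1)}2-\frac{sm}8\ge\frac{s(3m-4)}8 .
\]
These two terms contribute at least $\frac{s(3m-4)}{4m(m-2)}\ge\frac{3s}{4m}$.

\textbf{Case 2.} At least $s/8$ of the $k_j$ lie in $\{m-1,m\}$. These blocks contain a copy of $T_{m-1}^{s/8}$. It projects to zero in the summands of index below $m$, so Lemma \ref{l5} gives $e(m)\ge\binom{s/8}2\ge s^2/256$. The function $e$ is nondecreasing on $[m,m+\Delta-1]$, and $m+\Delta\le12s$. So the window contributes at least
\[
\frac{s^2}{256}\Big(\frac1m-\frac1{m+\Delta-2}\Big)\ge\frac{(\Delta-2)s}{3072\,m}\ge\frac{3s}{4m}.
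\]

The windows are disjoint, and $\frac{3s}{4m}-\frac s{2m}\ge\frac1{48}$. So (\ref{abel}) gives (\ref{claim}).

\textbf{III.} Put $t=d_2-d_1+a_1-a_2$ and $u=2d_1-d_2-2a_1+a_2$. Both are nonnegative. Consider the $d_1\times d_2$ block diagonal image
\[
A=A^\circ\oplus\ii I_u\oplus[\,\ii,\ \jj\,]^{\oplus t}.
\]
From the definitions, $\PP([1,\ii])$ is a sum of two Jordan blocks and $\PP([1,\ii,\jj])\cong W_2$. Thus $\Gamma_A\cong\Gamma_{A^\circ}\oplus\Gamma^{J}\oplus W_2^t$, where $\Gamma^J$ is a sum of Jordan blocks, and $N$ splits accordingly.

Let $r=\frank(A)$, and let $V$ be the subpencil in Lemma \ref{l1}(4). Let $V^\circ$ be its projection to $\Gamma_{A^\circ}$, let $V^J$ be the projection of $V\cap(\Gamma^J\oplus W_2^t)$ to $\Gamma^J$, and let $V^W=V\cap W_2^t$. Counting dimensions gives
\[
2r-d_2=\df V=\df V^\circ+\df V^J+\df V^W .
\]
The first term satisfies (\ref{claim}). The second is nonnegative, because $V^J$ has no wide block by (K1).

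The source of $V^W$ meets $N$ trivially, so it has dimension at most $2t$. By (K2), a wide block of $V^W$ has index at least two. An embedding $W_2\to W_2^t$ has the form $x\mapsto(c_1x,\dots,c_tx)$ with scalars $c_i$, and its image meets $N$ nontrivially. So every wide block of $V^W$ has index at least three, and hence at least four columns. Therefore $\df V^W\ge-t/2$. Adding the three bounds,
\[
2r-d_2\ge\frac{a_1-a_2-t}2+\frac{|\mathcal M|}{48}=\frac{d_1-d_2}2+\frac s{19200},
\]
which is (\ref{low}).

Finally, let $D\ge2d$. Take the image just constructed for size $d\times2d$ and pad it with zeros. Its free rank is at least $3d/4$. Lemma \ref{l2} gives the matching upper bound $\lceil3d/4\rceil$. \hfill$\square$

\end{document}
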